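\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myex}{Example}
\newtheorem{myalg}{Algorithm}
\theoremstyle{plain}
\newtheorem{mylm}{Lemma}
\newtheorem{myth}{Theorem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\merge}{\mathrm{merge}}

\begin{document}
\sloppy

\title{Distributed Voting/Ranking with Ties:\\ How Many States per Node Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ anonymous nodes votes for one of $K$ known choices, and the nodes interact in random pairs. We ask how many states per node are needed when ties have to be reported. Every node must learn either the set of all winners (voting with ties) or the order of the choices together with all equalities (ranking with ties). For algorithms that do not depend on the network and converge with probability one on every connected graph, we show that voting with ties takes $(1+O(K^{-1/2}))K2^{K-1}$ states. Thus the number $K2^{K-1}$, once wrongly conjectured to be optimal for finding a single winner, is asymptotically optimal for finding all winners. Ranking with ties takes exactly $(a_{K+1}-a_K)/2$ states, where $a_K$ is the ordered Bell number. If convergence is instead required under every weakly fair schedule on complete graphs, the voting asymptotics are unchanged, while ranking takes exactly $(a_{K+1}+a_K)/2-K!$ states. On complete graphs and for fixed $K$, the voting algorithm and the larger ranking algorithm converge in expected time $O(n\log n)$. We give no time bound for the smaller ranking algorithm.
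\end{abstract}

\section{Introduction}
Counting votes is a basic step in decentralized decision making. In a network of small sensors or reacting molecules, the scarce resource for this task is the number of states of a node \cite{angluin}. Such a network may have to detect that the vote is tied, and to name the choices involved, for instance in order to hold a runoff among them. This paper determines how much memory that takes.

For two choices and no tie, four states suffice \cite{benezit,draief}. Salehkaleybar, Sharif-Nassab and Golestani \cite{dmvr} treated $K$ choices with their Distributed Multi-choice Voting/Ranking (DMVR) algorithm, in which two nodes replace their sets of choices by the union and the intersection. It finds the winner with $K2^{K-1}$ states and the whole ranking with $K\cdot K!$ states. They proved that the second number is optimal and conjectured the same of the first. Their analysis assumes distinct vote counts. A footnote says that equal counts can be accommodated, but the nodes are not asked to report them.

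The conjecture is false, since polynomially many states suffice to find one winner \cite{mossel,gasieniec,natale}. The Circles protocol of Breitkopf et al.\ \cite{circles} uses $K^3$ states, and Natale and Ramezani \cite{natale} proved a lower bound of $K^2-K$. Some of this work addresses ties. G\k{a}sieniec et al.\ \cite{gasieniec} report a tie between two choices with six states. Variants of Circles with $O(K^3)$ states announce that there is a tie, break it, or tell each node whether its own choice is a winner \cite{circles}. None of these tells a node \emph{which} choices are tied, and we know of no earlier study of the number of states needed for that when $K>2$.

Two notions of correctness are in use. In \cite{dmvr}, contacts are random and the algorithm must converge with probability one. The plurality protocols of \cite{circles} converge on complete graphs under every weakly fair schedule, that is, whenever all pairs meet infinitely often. Bankhamer et al.\ \cite{bankhamer} recently showed that the second requirement costs more states for threshold counting. We treat both notions. Our contributions are the following.

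\begin{itemize}
\item Under either notion, reporting all winners takes $(1+O(K^{-1/2}))K2^{K-1}$ states. The difficulty lies in the upper bound. There are $2^K-1$ possible answers, so only about $K/2$ states are available per answer. This is half of what a node would need merely to store its own vote next to the answer. Storing the answer with a DMVR set that contains it takes $3^K-2^K$ states, and storing it with a working state of Circles takes about $K^22^K$.

\item Ranking with ties takes exactly $(a_{K+1}-a_K)/2$ states for convergence with probability one, where $a_K$ is the number of ordered partitions of a $K$-element set. This exceeds $K\cdot K!$ by a factor $\Theta((\log_2e)^K)$.

\item Under weak fairness, ranking with ties takes exactly one more state for each ranking that contains a tie; see Table~\ref{tab}. The lower bound makes no assumption on the form of the algorithm. For $K=2$ it shows that the six states of \cite{gasieniec} are optimal under weak fairness, although five suffice for random contacts.

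\item On complete graphs and for fixed $K$, our two algorithms for weak fairness run in expected time $O(n\log n)$ under random contacts. When all vote shares differ by at least $\delta$, the ranking algorithm among them keeps the $O(\delta^{-1}\log n)$ time bound of DMVR.
\end{itemize}

\begin{table}[!t]
\caption{Minimum number of states per node for ranking}
\label{tab}
\centering
\begin{tabular}{l|rrrr}
$K$ & 2 & 3 & 4 & 5\\ \hline
No ties \cite{dmvr} & 4 & 18 & 96 & 600\\
Ties, probability one & 5 & 31 & 233 & 2071\\
Ties, every weakly fair schedule & 6 & 38 & 284 & 2492
\end{tabular}
\end{table}

Section II states the problems and gives the algorithms. Section III proves convergence, counts states, and establishes the lower bounds. Section IV bounds the running times, and Section V lists what remains open.

\section{Voting and Ranking Algorithms That Report Ties}
\subsection{Problem Statement}
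The network is a connected undirected graph with $n\ge2$ nodes. The nodes have independent Poisson clocks of rate one. When a clock ticks, its node calls a uniformly random neighbor, and both may change state. Each node votes for one element of $\C=\{c_1,\dots,c_K\}$, where $K\ge2$. The \emph{tally} $x\in\mathbb{N}^{\C}$ lists the numbers of votes, which may be zero. We write $x_{\max}$ for its largest entry.

In \emph{voting with ties}, the right answer is
\[
W(x)=\{c: x_c=x_{\max}\}.
\]
In \emph{ranking with ties}, it is the partition of $\C$ into blocks of equal count, listed by decreasing count. We encode this partition by the family
\[
F(x)=\big\{\{c:x_c>x_{c'}\}:c'\in\C\big\}\setminus\{\emptyset\}.
\]
Two sets are \emph{comparable} if one contains the other. A \emph{chain} is a possibly empty family of pairwise comparable, nonempty, proper subsets of $\C$. Chains with $k$ members correspond bijectively to ordered partitions with $k+1$ blocks, so there are $a_K$ chains. A chain is \emph{full} if it has $K-1$ members. The $K!$ full chains are the rankings without ties.

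An algorithm consists of a finite set $Q$ of states, an initial state for each vote, an output for each state, and a possibly randomized transition rule on ordered pairs of states. It may depend on $\C$, including the order $c_1,\dots,c_K$, but not on the network or its size. An execution \emph{converges} if from some time on all nodes output the right answer.

\begin{mydef}
An algorithm is \emph{correct} if it converges with probability one for all votes on every connected graph. A sequence of contacts on a complete graph is \emph{(weakly) fair} if it contains every ordered pair of distinct nodes infinitely often. An algorithm is \emph{surely correct} if it is deterministic and converges for all votes under every fair schedule on every complete graph.
\end{mydef}

We describe our algorithms for complete graphs. Lemma~\ref{lm:valid} transfers them to all connected graphs without adding states.

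\subsection{The Merge Operation}
In all three algorithms, node $i$ holds a \emph{value set} $v_i\subsetneq\C$. The operation $\merge(i,j)$ replaces $(v_i,v_j)$ by $(v_i\cup v_j,\,v_i\cap v_j)$. If the union is $\C$, it is then replaced by $\emptyset$, and we call this a \emph{cancellation}. Both the operation and the identification of $\C$ with $\emptyset$ come from \cite{dmvr}. Define
\[
h_c=|\{i:c\in v_i\}|,\qquad \Psi=\sum_i|v_i|\,(K-|v_i|).
\]
A cancellation lowers every $h_c$ by one, and other merges preserve $h$. Every merge lowers $\Psi$ by $2|v_i\setminus v_j|\,|v_j\setminus v_i|$, which is positive when the two sets are incomparable.

\subsection{Description of the Voting Algorithm}
The network will store the deficits $x_{\max}-x_c$ in place of the votes. The winners have deficit zero. One leader holds the set $L$ of losers, and the other nodes share the remaining deficits. A typical subset $L$ has about $K/2$ elements, so we can afford one state for each single loser and little more. There may be too few nodes to store the deficits one unit at a time. We therefore allow a few larger sets.

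\begin{mydef}
For each $L\subsetneq\C$, fix a division of $L$ into $K-|L|$ possibly empty parts whose sizes differ by at most one, and arrange each part as a path. Let $\Gamma_L$ be the graph on $\C$ formed by the edges of these paths. For $A\subseteq\C$, let $\kappa_L(A)$ be the number of components of the subgraph of $\Gamma_L$ induced by $A$. A \emph{piece} of $L$ is a set $A\subseteq L$ with $\kappa_L(A)\le1$.
\end{mydef}

The empty set is a piece. The graph $\Gamma_L$ is a forest of maximum degree at most two, with
\begin{equation}
e_L=\max(0,\,2|L|-K)
\label{eq:edges}
\end{equation}
edges.

A node is a \emph{leader}, \emph{loose}, or \emph{packed}. Leaders and loose nodes store only their role and value set, and they output $\C\setminus v_i$. A packed node also stores a memory $m_i\subsetneq\C$ such that $v_i$ is a piece of $m_i$. It outputs $\C\setminus m_i$.

\begin{myalg}[Voting]\label{alg:vote}
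A node that votes for $c$ starts as a leader with value set $\C\setminus\{c\}$. At a contact, apply the first rule whose condition holds for some naming of the two nodes as $i$ and $j$. If both namings qualify, $i$ is the caller.
\begin{itemize}
\item[V1.] If $i$ is a leader, and $j$ is a leader or $v_j\not\subseteq v_i$, do $\merge(i,j)$ and make $j$ loose.
\item[V2.] If $i$ is a leader, make $j$ packed with $m_j:=v_i$ when $v_j$ is a piece of $v_i$, and make $j$ loose otherwise.
\item[V3.] If both are loose and $v_i,v_j$ are incomparable, do $\merge(i,j)$.
\item[V4.] If $j$ is packed and an edge of $\Gamma_{m_j}$ joins $v_i\setminus v_j$ to $v_j\setminus v_i$, do $\merge(i,j)$ and make both loose.
\item[V5.] If $i$ is loose, $j$ is packed, $v_j=\emptyset$, $v_i\subseteq m_j$ and $\kappa_{m_j}(v_i)\ge2$, move from $v_i$ to $v_j$ the component of $v_i$ in $\Gamma_{m_j}$ that contains its first element.
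\end{itemize}
\end{myalg}
Rules V3--V5 never involve a leader, and only V2 writes a memory.

\begin{myex}
Let $x=(4,4,0,0,0)$, so that $n=8$ and $L=\{c_3,c_4,c_5\}$. Suppose the one edge of $\Gamma_L$ is $c_3c_4$. After the leader takes $L$, nine units of deficit remain for seven nodes, so singletons would not suffice. In the end, three nodes hold $\{c_3,c_4\}$, three hold $\{c_5\}$, and one holds $\emptyset$.
\end{myex}

\subsection{Description of the Ranking Algorithms}
An \emph{ordinary} state is a pair $(v_i,M_i)$, where the memory $M_i$ is a chain and $v_i\in M_i\cup\{\emptyset\}$. The output is $M_i$. For a chain $M$ and a nonempty $u\subsetneq\C$, let
\[
M\oplus u=\{u\}\cup\{S\in M: S\text{ is comparable with }u\},
\]
and let $M\oplus\emptyset=M$. Write $[u]$ for the chain $\{u\}$ if $u\ne\emptyset$, and for the empty chain otherwise. A node that votes for $c$ starts with $v_i=\{c\}$ and $M_i=[v_i]$.

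When there are no ties, an obsolete member of a memory is incomparable with some final value set, so $\oplus$ removes it. With ties, it may be comparable with all of them. The two algorithms differ in how they remove such members.

\begin{myalg}[Ranking, random contacts]\label{alg:small}
All states are ordinary. When $i$ calls $j$:
\begin{itemize}
\item[R1.] If $v_i,v_j$ are incomparable, do $\merge(i,j)$, and then set $M_i:=[v_i]$ and $M_j:=[v_j]$.
\item[R2.] Otherwise, if $v_j\notin M_i\cup\{\emptyset\}$, set $M_i:=M_i\oplus v_j$.
\item[R3.] Otherwise, set $M_j:=M_i\cap M_j$.
\end{itemize}
\end{myalg}

The second algorithm adds one \emph{leader} state for each chain $M$ that is not full. Its memory and output are $M$. Its value set is the smallest member of $M$, or $\emptyset$ if $M$ is empty. These states extend the tie-announcing state of \cite{gasieniec} to $K$ choices.

\begin{myalg}[Ranking, fair schedules]\label{alg:sure}
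All nodes start as leaders. A leader whose memory is full becomes ordinary at once, also at the start. Rules and names are selected as in Algorithm~\ref{alg:vote}.
\begin{itemize}
\item[S1.] If $v_i,v_j$ are incomparable or both nodes are leaders, do $\merge(i,j)$, and then set $M_i:=[v_i]$ and $M_j:=[v_j]$. Make $i$ a leader and $j$ ordinary.
\item[S2.] If $i$ is a leader, set both memories to $M_i\oplus v_j$. If $v_j$ is the smallest member of this chain, exchange $v_i$ and $v_j$.
\item[S3.] Otherwise, set $M_i:=M_i\oplus v_j$ and $M_j:=M_j\oplus v_i$.
\end{itemize}
\end{myalg}

All these rules produce legal states. Outside R1 and S1 the two value sets are comparable, so $\oplus$ deletes neither of them. In R3, a nonempty $v_j$ belongs to both memories. In S2, the smallest member of the new chain, if there is one, is $v_i$ or $v_j$, and the leader receives it.

\section{Convergence Analysis}
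We first reduce correctness to a reachability property. We then analyze the voting and ranking algorithms, and finally prove the lower bounds.

\subsection{Configurations and General Networks}
A \emph{configuration} is a vector $C\in\mathbb{N}^Q$ that counts the nodes in each state. Let $I(x)$ be the initial configuration for the vote vector $x$. Write $C\to C'$ if some finite, possibly empty, sequence of contacts on the complete graph leads from $C$ to $C'$ with positive probability. Since additional nodes may stay idle, $C\to C'$ implies $C+A\to C'+A$ for every configuration $A$.

\begin{mydef}
A configuration $C$ is \emph{recurrent} if $C\to C'$ implies $C'\to C$. An algorithm is \emph{valid} if, for every tally $x$, all nodes output the right answer in every recurrent configuration reachable from $I(x)$.
\end{mydef}

There are finitely many configurations of each size, so every configuration reaches a recurrent one. The next lemma is standard; see \cite{angluin} for the use of swaps.

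\begin{mylm}\label{lm:valid}
Correct algorithms and surely correct algorithms are valid. A valid algorithm becomes correct if, at each contact, a fair coin decides between applying its rule and swapping the two states.
\end{mylm}
\begin{IEEEproof}
On a complete graph, a reachable recurrent configuration is visited infinitely often with positive probability. For a deterministic rule it is also visited infinitely often under some fair schedule: run through the ordered pairs cyclically, and return to the configuration after each of them. In both cases its outputs must be right.

Swaps along the edges of a connected graph generate all permutations of the states among the nodes. Hence the modified algorithm reaches exactly the same configurations, from any starting point, as the original one does on the complete graph. Its execution is a finite Markov chain, which enters a closed communicating class with probability one. All configurations that occur in such a class are recurrent.
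\end{IEEEproof}

\subsection{Convergence of the Voting Algorithm}
The main point is that the pieces always fit into the network.

\begin{mylm}\label{lm:room}
Let $x$ be a tally of $n$ votes, and let $L=\C\setminus W(x)$. Suppose that $v_1,\dots,v_n$ satisfy $h_c=x_{\max}-x_c$ for all $c$. Suppose also that no edge of $\Gamma_L$ joins $v_i\setminus v_j$ to $v_j\setminus v_i$, for any $i,j$. Then
\[
\sum_{i=1}^n\kappa_L(v_i)\le n.
\]
\end{mylm}
\begin{IEEEproof}
Let $cc'$ be an edge. By assumption, the set of nodes holding $c$ is comparable with the set of nodes holding $c'$. The number of nodes holding both is therefore
\[
\min(h_c,h_{c'})\ge x_{\max}-x_c-x_{c'}.
\]
In a forest, the number of components is the number of vertices minus the number of edges. Put $s=\sum_{c\in L}x_c$. All edges lie in $L$, and all degrees are at most two, so
\begin{align*}
\sum_i\kappa_L(v_i)&=\sum_{c\in L}h_c-\sum_{cc'\in\Gamma_L}\min(h_c,h_{c'})\\
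&\le(|L|x_{\max}-s)-(e_Lx_{\max}-2s)\\
&=(|L|-e_L)x_{\max}+s.
\end{align*}
By (\ref{eq:edges}), this is at most $(K-|L|)x_{\max}+s=n$.
\end{IEEEproof}

\begin{myth}\label{th:vote}
Algorithm~\ref{alg:vote} is surely correct for voting with ties. It has at most $K2^{K-1}+(\sqrt K+O(1))2^{K-1}$ states.
\end{myth}
\begin{IEEEproof}
Fix a fair schedule. At all times,
\begin{equation}
h_c=\lambda-x_c\quad\text{for all }c,
\label{eq:inv}
\end{equation}
where $\lambda$ is $n$ minus the number of cancellations so far. As $h_c\ge0$, there are finitely many cancellations. Leaders are never created, and one is lost exactly when two meet. So eventually there is a single leader and no further cancellation. The leader's set can then only grow, and it reaches a final value $L\ne\C$. From then on V1 is not used. After the leader has met every node once more, all packed nodes have memory $L$ forever.

From that time on, consider the triple $(P_1,P_2,\Psi)$, where
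\begin{equation}
P_1=\sum_i\kappa_L(v_i),\qquad P_2=\sum_{i\text{ loose}}(1+|v_i|).
\label{eq:pot}
\end{equation}
A merge without cancellation lowers $P_1$ by the number of edges between $v_i\setminus v_j$ and $v_j\setminus v_i$. Thus V4 lowers $P_1$. Rule V3 does not raise $P_1$, preserves $P_2$, and lowers $\Psi$. Rule V5 preserves $P_1$ and lowers $P_2$. So does V2 whenever it changes a state, since it can now only turn a loose node into a packed one. Every change therefore lowers the triple lexicographically, and the states eventually stop changing. By fairness, no contact can change the final states.

In the final configuration, V1 gives $v_i\subseteq L$ for all $i$. Hence $h_c=0$ outside $L$, while $h_c\ge1$ on $L$. By (\ref{eq:inv}), $\lambda=x_{\max}$ and $L=\C\setminus W(x)$. The leader's set is comparable with every other set, and neither V3 nor V4 applies to any pair. So the hypotheses of Lemma~\ref{lm:room} hold.

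Suppose that some node $i$ is loose. By V2, $\kappa_L(v_i)\ge2$. Lemma~\ref{lm:room} then gives a node $j$ with $v_j=\emptyset$. This node is not the leader, because $L\supseteq v_i\ne\emptyset$. By V2 it is packed, so V5 applies to $i$ and $j$, a contradiction. Thus every node other than the leader is packed, and all nodes output $W(x)$.

We now count states. There are fewer than $2\cdot2^K$ leader and loose states. A set $L$ has $1+|L|+b_L$ pieces, where $b_L$ counts those with at least two elements. Always $b_L\le\binom K2$. If $|L|\le2K/3$, each path has at most two vertices, so $b_L=e_L$. For a uniformly random subset $L$ of $\C$, the variable $2|L|-K$ is symmetric with variance $K$. Its positive part therefore has mean at most $\sqrt K/2$. Hoeffding's inequality gives $\Pr\{|L|>2K/3\}\le e^{-K/18}$. Altogether,
\[
|Q|\le2^K\Big(3+\frac K2+\frac{\sqrt K}2+\binom K2e^{-K/18}\Big),
\]
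and the last term in the parentheses is bounded.
\end{IEEEproof}

\subsection{Convergence of the Ranking Algorithms}
We call the value sets \emph{nested} if they are pairwise comparable. The following observation is the one behind \cite[Theorem 1]{dmvr}, with ties allowed.

\begin{mylm}\label{lm:nested}
Suppose the value sets in Algorithm~\ref{alg:small} or~\ref{alg:sure} are nested. Then the nonempty value sets that occur are exactly the members of $F(x)$. Each $S\in F(x)$ is held by $\min_{c\in S}x_c-\max_{c\notin S}x_c$ nodes.
\end{mylm}
\begin{IEEEproof}
The difference $x_c-h_c$ is the number of cancellations, so it does not depend on $c$. Let $S_1\subsetneq\dots\subsetneq S_k$ be the nonempty value sets, and put $S_0=\emptyset$ and $S_{k+1}=\C$. Then $h$ is constant on each of the nonempty blocks $S_l\setminus S_{l-1}$. From block $l$ to block $l+1$, it drops by the number of holders of $S_l$.
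\end{IEEEproof}

\begin{myth}\label{th:rank}
For ranking with ties, Algorithm~\ref{alg:small} is valid and has $(a_{K+1}-a_K)/2$ states. Algorithm~\ref{alg:sure} is surely correct and has $(a_{K+1}+a_K)/2-K!$ states.
\end{myth}
\begin{IEEEproof}
The number of ordinary states is $N=\sum_M(|M|+1)$, summed over all chains. Given an ordered partition with $k$ blocks, a new element can join one of the blocks or form its own block in one of $k+1$ places. Hence $a_{K+1}=2N+a_K$. There are $a_K-K!$ leader states, and both counts follow. Write $F=F(x)$.

\emph{Algorithm~\ref{alg:small}.} Call a node \emph{clean} if every member of its memory is currently the value set of some node. All nodes start clean. The two participants in R1 are clean afterwards, and R2 and R3 keep clean nodes clean. So there is always a clean node.

From any reachable configuration, schedule R1 until the value sets are nested. This terminates because $\Psi$ decreases. Next, let each node call a holder of each member of $F$ that is missing from its memory. These calls use R2, which deletes no member of $F$. Now all memories contain $F$, and a clean node has memory exactly $F$. Let that node call all others. By R3, all memories become $F$. No contact changes the resulting configuration. Hence every reachable recurrent configuration is of this form.

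\emph{Algorithm~\ref{alg:sure}.} Fix a fair schedule. Since $\Psi$ decreases, S1 is applied to incomparable sets only finitely often. No other step increases the number of leaders, and every other use of S1 decreases it. So S1 is used finitely often. Let $t_0$ be the time of its last use, or $t_0=0$ if it is never used.

After $t_0$ no leader is created, and the multiset of value sets is fixed. Value sets move only through S2, and a leader's set, once nonempty, can only shrink to a smaller nonempty set. So they eventually stop moving. By fairness they are then nested, and hence they have been nested since $t_0$. Also by fairness, at most one node remains a leader forever. Such a node collects every member of $F$ through S2 and deletes none of them.

If $F$ is full, it follows that no node remains a leader forever. Once all leaders are gone, S3 puts all of $F$ into every memory. A chain that contains the full chain $F$ equals $F$.

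If $F$ is not full, let $\ell$ be the node $i$ of the last use of S1, or any node if S1 is never used. Its memory at $t_0$ is $[v_\ell]\subseteq F$, so it is a leader. Rule S2 keeps its memory inside $F$, so it remains a leader forever. Eventually it is the only leader and its memory is $F$. It then copies $F$ to every other node, and S3 leaves the memory $F$ unchanged.
\end{IEEEproof}

\subsection{Optimality of the Number of States}
We treat both problems together. For a possible answer $o$, let $X_o$ be the set of tallies whose right answer is $o$. Let $d(o)$ be the dimension of its linear span. Then
\[
d(o)=\begin{cases}K-|o|+1&\text{for a winner set }o,\\ |o|+1&\text{for a chain }o.\end{cases}
\]
In particular, $d(o)<K$ exactly when $o$ reports a tie. The set $X_o$ is closed under addition and under adding the all-ones vector $\one$. For a given algorithm, let $Q_o$ be the set of states with output $o$.

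The first step of the next proof is the indistinguishability argument of \cite[Theorem 2]{dmvr}. We turn it into a linear statement, which will let us analyze the case of equality.

\begin{mylm}\label{lm:linear}
For every valid algorithm there is a linear map $w:\mathbb{Q}^Q\to\mathbb{Q}^{\C}$ such that $w(C)=x$ whenever $x$ is a tally and $I(x)\to C$.
\end{mylm}
\begin{IEEEproof}
Suppose that $I(x)\to C$ and $I(y)\to C$ with $x\ne y$. Both tallies have the same total $n$. Put $z=n\one-x$. Then $x+z$ is constant and $y+z$ is not, so their right answers differ. Yet both initial configurations reach $C+I(z)$, and hence a common recurrent configuration. This contradicts validity. So a reachable configuration determines its tally.

Now take a rational linear relation among reachable configurations. After clearing denominators and repeating terms, it reads $\sum_sC_s=\sum_tC'_t$, with $I(x_s)\to C_s$ and $I(x'_t)\to C'_t$. This configuration is reachable from both $I(\sum_sx_s)$ and $I(\sum_tx'_t)$. Hence the tallies satisfy the same relation. So $w$ is well defined on the span of the reachable configurations, and we extend it linearly to $\mathbb{Q}^Q$.
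\end{IEEEproof}

\begin{myth}\label{th:lower}
Every valid algorithm for voting or ranking with ties has $|Q_o|\ge d(o)$ for every answer $o$. Every surely correct algorithm has $|Q_o|\ge d(o)+1$ for every answer $o$ that reports a tie.
\end{myth}
\begin{IEEEproof}
For $x\in X_o$, the configuration $I(x)$ reaches a recurrent configuration, which is supported on $Q_o$. Thus $w(\mathbb{Q}^{Q_o})\supseteq X_o$, and the first claim follows.

Suppose now that the algorithm is surely correct, that $o$ reports a tie, and that $|Q_o|=d(o)$. We will find two groups of nodes that can convert a third group back and forth forever.

\emph{Step 1: The final configurations for $o$ are additive.} The restriction of $w$ to $\mathbb{Q}^{Q_o}$ has rank $|Q_o|$, so it is injective. For $y\in X_o$, let $\Phi(y)$ be the unique vector supported on $Q_o$ with $w(\Phi(y))=y$. It is the only recurrent configuration reachable from $I(y)$. Consequently, for $y,y'\in X_o$,
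\begin{gather}
I(y)\to C\quad\text{implies}\quad C\to\Phi(y),\label{eq:sink}\\
\Phi(y+y')=\Phi(y)+\Phi(y').\label{eq:add}
\end{gather}
The vectors $\Phi(y)$ span $\mathbb{Q}^{Q_o}$, so each state of $Q_o$ occurs in one of them. By (\ref{eq:add}), we can fix $x\in X_o$ such that $\Phi(x)$ contains every state of $Q_o$ at least twice.

\emph{Step 2: Two opposite conversions.} Let $c$ be a choice that $o$ reports as tied with another, and let $u$ be the vector of one vote for $c$. Then $y+u\notin X_o$ for all $y\in X_o$. Choose recurrent configurations $D_1,D_2,\dots$ with
\[
I(x+u)\to D_1,\qquad D_k+\Phi(x)\to D_{k+1}.
\]
By induction, $I(kx+u)\to D_k$. Dickson's lemma \cite{dickson} states that every infinite sequence in $\mathbb{N}^Q$ has a term that is coordinatewise at most some later term. So $D_k\le D_l$ for some $k<l$. Put
\begin{gather*}
D=D_k,\qquad E=D_l-D_k,\\
B=(l-k)\Phi(x),\qquad A=\Phi(kx+\one).
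\end{gather*}
By construction,
\begin{equation}
D+B\to D+E,\quad\text{and }D+E\text{ is recurrent.}
\label{eq:forth}
\end{equation}
The configuration $D+I(\one-u)$ is reachable from $I(kx+\one)$, so it reaches $A$ by (\ref{eq:sink}). Therefore
\[
I(lx+\one)\to D+E+I(\one-u)\to A+E.
\]
Applying (\ref{eq:sink}) and (\ref{eq:add}), we obtain
\begin{equation}
A+E\to\Phi(lx+\one)=A+B.
\label{eq:back}
\end{equation}

\emph{Step 3: A fair schedule that does not converge.} The configuration $Z=D+B+A$ is reachable from the tally $(k+l)x+\one+u$. The right answer for this tally is not $o$, but the nodes of $A$ output $o$. It remains to visit $Z$ infinitely often under a fair schedule. We do so by rotating nodes through an active subgroup, as is also done in \cite{bankhamer}.

Take any assignment of states to nodes that has configuration $Z$, and any ordered pair $(i,j)$ of distinct nodes. Choose a group of nodes that forms $D$. The other nodes form $B+A$, and their states lie in $Q_o$. Since $B$ contains each of these states at least twice, we can choose a group forming $B$ so that $i$ and $j$ both lie in the union of the two groups. Within this union, perform (\ref{eq:forth}), let $i$ call $j$, and return to $D+E$ by recurrence. Then perform (\ref{eq:back}) on the untouched group $A$ and a group that now forms $E$.

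This finite sequence contains the contact $(i,j)$ and ends in configuration $Z$. Repeating the construction cyclically over all ordered pairs gives a fair schedule under which the algorithm does not converge, a contradiction.
\end{IEEEproof}

We can now state the main result.

\begin{myth}\label{th:main}
Let $K\ge2$.
\begin{enumerate}
\item For voting with ties, the minimum number of states of a correct algorithm, and that of a surely correct algorithm, are both at least $K2^{K-1}+2^K-K-1$ and at most $K2^{K-1}+(\sqrt K+O(1))2^{K-1}$.
\item For ranking with ties, the minimum number of states of a correct algorithm is $(a_{K+1}-a_K)/2$.
\item For ranking with ties, the minimum number of states of a surely correct algorithm is $(a_{K+1}+a_K)/2-K!$.
\end{enumerate}
\end{myth}
\begin{IEEEproof}
The upper bounds follow from Theorems~\ref{th:vote} and~\ref{th:rank} and Lemma~\ref{lm:valid}. For the lower bounds, sum Theorem~\ref{th:lower} over the disjoint sets $Q_o$. For voting, this gives
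\[
\sum_{L\subsetneq\C}(|L|+1)=K2^{K-1}+2^K-K-1.
\]
For ranking, it gives $\sum_M(|M|+1)=(a_{K+1}-a_K)/2$. A surely correct algorithm needs one further state for each of the $a_K-K!$ chains that are not full.
\end{IEEEproof}

Since $a_K\sim K!/(2(\ln2)^{K+1})$ \cite{gross}, both ranking counts are asymptotic to $K\cdot K!/(4(\ln2)^{K+2})$.

\section{Time Complexity}
In this section the graph is complete and the clocks are Poisson, so each pair of nodes meets at rate $2/(n-1)$. We bound the expected time until a configuration with the right outputs is reached that no contact changes. The coin of Lemma~\ref{lm:valid} would double this time.

We use three estimates. First, a given node meets all others in expected time $O(n\log n)$. Second, some two of $k$ leaders meet at rate $k(k-1)/(n-1)$. So if no leaders are created, at most one remains after expected time at most $n$.

The third is the two-choice calculation of \cite{draief,dmvr}. Fix choices $c\ne c'$. Count the nodes holding $c$ but not $c'$, and those holding $c'$ but not $c$. Denote the two counts by $r$ and $r+g$, where $g\ge0$. A merge between nodes of these two kinds lowers both counts by one, and other merges change neither. Suppose that every meeting of the two kinds causes a merge, and that no other step changes the counts. Then $r$ reaches zero in expected time at most
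\begin{equation}
\frac{n-1}2\sum_{r=1}^n\frac1{r(r+g)}.
\label{eq:pair}
\end{equation}
This is at most $n$, and it is $O((n/g)\log n)$ if $g>0$.

\subsection{Voting Case}
\begin{myth}
On a complete graph, Algorithm~\ref{alg:vote} converges in expected time $O(Kn\log(Kn))$ for every tally.
\end{myth}
\begin{IEEEproof}
Wait until there is one leader, and let $q=\lambda-x_{\max}\le n$, with $\lambda$ as in (\ref{eq:inv}). Each choice outside the leader's set is held by at least $q$ nodes. So V1 is used at rate at least $2q/(n-1)$, and a cancellation occurs within $K$ uses. Hence $q$ reaches zero in expected time $O(Kn\log n)$.

Now the union of all value sets is $L=\C\setminus W(x)$. The leader collects $L$ in expected time $O(Kn)$, and then meets all nodes in expected time $O(n\log n)$. From then on all packed nodes have memory $L$.

For each edge $cc'$ of $\Gamma_L$, estimate (\ref{eq:pair}) now applies. Indeed, V3 and V4 merge nodes of the two kinds, and V5 does not separate adjacent choices. After further expected time at most $Kn$, the hypotheses of Lemma~\ref{lm:room} hold forever. Rule V4 is then never used, so the quantity $P_2$ in (\ref{eq:pot}) cannot increase.

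Let $n_1$ be the number of loose nodes that hold a piece of $L$, and let $n_2$ be the number of other loose nodes. By Lemma~\ref{lm:room}, at least $n_2$ nodes hold $\emptyset$. If $n_2>0$, the leader is not among them, so at least $n_2-n_1$ of them are packed. Hence at least $\max(n_1,n_2)\ge P_2/(2K)$ pairs of nodes lower $P_2$ when they meet, by V2 or V5. Since $P_2\le Kn$, it reaches zero in expected time at most $\sum_{p=1}^{Kn}Kn/p$. At that point no loose node remains.
\end{IEEEproof}

\subsection{Ranking Case}
\begin{myth}
Fix $K$. On a complete graph, Algorithm~\ref{alg:sure} converges in expected time $O(n\log n)$ for every tally. If $|x_c-x_{c'}|\ge\delta n>0$ for all $c\ne c'$, it converges in expected time $O(\delta^{-1}\log n)$.
\end{myth}
\begin{IEEEproof}
Estimate (\ref{eq:pair}) applies to every pair of choices, with $g=|x_c-x_{c'}|$. The value sets are nested when $r=0$ for all pairs. This takes expected time $O(n)$ in general, and $O(\delta^{-1}\log n)$ under the gap assumption. No leaders are created afterwards.

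Suppose that $F=F(x)$ is not full. After further expected time at most $n$, one leader remains and S1 is no longer used. By the proof of Theorem~\ref{th:rank}, this leader's memory lies in $F$. It collects $F$ in expected time $O(n)$ and passes it to all nodes in expected time $O(n\log n)$.

Suppose that $F$ is full. Then the gap assumption holds with $\delta=1/n$, so it suffices to prove the second claim. By Lemma~\ref{lm:nested}, a node whose memory lacks $S\in F$ meets holders of $S$ at rate at least $2\delta$. Divide time into windows of length $T=\ln(2K)/(2\delta)$.

Consider a node that stays a leader throughout a window and meets no other leader. Some member of $F$ must be missing from its memory during the whole window. This event has probability at most $Ke^{-2\delta T}=1/2$. So each leader, with probability at least $1/2$, becomes ordinary or meets another leader. Each meeting of two leaders removes at least one of them. The expected number of leaders therefore shrinks by a factor of $3/4$ or better in each window, and none remains after $O(\log n)$ windows in expectation.

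Finally, S3 supplies each of the at most $Kn$ missing memory entries at rate at least $2\delta$. This takes expected time $O(\delta^{-1}\log n)$.
\end{IEEEproof}

\section{Conclusions}
We determined the memory needed to report ties, asymptotically for voting and exactly for ranking. Finding all winners takes $(1+o(1))K2^{K-1}$ states. For ranking, an answer with $k$ blocks takes $k$ states under random contacts, and one more under weak fairness if it contains a tie.

Two questions remain. For voting, the excess over $K2^{K-1}$ lies between $\Omega(2^K)$ and $O(\sqrt K\,2^K)$, and we do not know its order. For ranking, we have proved no time bound for Algorithm~\ref{alg:small}, and we expect it to be exponentially slow when two counts nearly coincide. It is open whether $(a_{K+1}-a_K)/2$ states allow convergence in time polynomial in $n$.

\begin{thebibliography}{11}
\bibitem{angluin} D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta, ``Computation in networks of passively mobile finite-state sensors,'' \emph{Distributed Computing}, vol. 18, no. 4, pp. 235--253, 2006.

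\bibitem{benezit} F. B\'en\'ezit, P. Thiran, and M. Vetterli, ``Interval consensus: From quantized gossip to voting,'' in \emph{Proc. IEEE ICASSP}, 2009.

\bibitem{draief} M. Draief and M. Vojnovi\'c, ``Convergence speed of binary interval consensus,'' \emph{SIAM J. Control Optim.}, vol. 50, no. 3, pp. 1087--1109, 2012.

\bibitem{dmvr} S. Salehkaleybar, A. Sharif-Nassab, and S. J. Golestani, ``Distributed voting/ranking with optimal number of states per node,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 1, no. 4, 2015. arXiv:1703.08838.

\bibitem{mossel} E. Mossel, A. Prakash, and G. Valiant, ``Computation in anonymous networks,'' arXiv:1306.4151, 2013.

\bibitem{gasieniec} L. G\k{a}sieniec, D. Hamilton, R. Martin, P. G. Spirakis, and G. Stachowiak, ``Deterministic population protocols for exact majority and plurality,'' in \emph{Proc. OPODIS 2016}, pp. 14:1--14:14.

\bibitem{natale} E. Natale and I. Ramezani, ``On the necessary memory to compute the plurality in multi-agent systems,'' in \emph{Proc. CIAC}, 2019, pp. 323--338. arXiv:1901.06549.

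\bibitem{circles} T.-L. Breitkopf, J. Dallot, A. El-Hayek, and S. Schmid, ``Ranking opinions with few states in population protocols,'' in \emph{Proc. ACM PODC}, 2026. arXiv:2605.18707.

\bibitem{bankhamer} G. Bankhamer, J. Dallot, R. Els\"asser, \emph{et al.}, ``State lower bounds for population protocols,'' arXiv:2612.31162, 2026.

\bibitem{dickson} L. E. Dickson, ``Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors,'' \emph{Amer. J. Math.}, vol. 35, no. 4, pp. 413--422, 1913.

\bibitem{gross} O. A. Gross, ``Preferential arrangements,'' \emph{Amer. Math. Monthly}, vol. 69, no. 1, pp. 4--8, 1962.
\end{thebibliography}

\end{document}
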